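# The Communication Cost of Beating Ratio 1/2 for Complex-Demand Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

In the complex-demand knapsack problem (C-KP), agents hold power demands in the first quadrant of the complex plane, and the magnitude of the total demand served is limited. Yu and Chau obtained ratio $1/2-\epsilon$ by projecting the demands onto a line. We determine how much the agents must communicate for this ratio to be improved.

We consider randomized protocols with public values and private, individually feasible demands. A relative overload of $2^{-L}$ is tolerated, and a larger one may occur with probability $1/L$. For fixed $\rho\in[1/2,1)$ and any even number $n\le 2^{L^{1/4}}$ of agents, expected ratio $\rho$ costs exactly $(\rho-\frac12)L\pm o(L)$ expected bits per agent. Linear knapsack problems of fixed dimension with $L$-bit integer data need only $O(\log^3(nL))$ bits per agent. The lower bound is unconditional and also holds when no overload is tolerated. It implies that no black-box reduction to a bounded number of linear knapsack constraints, with sizes computed item by item, achieves a constant ratio above $1/2$.

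## 1 Introduction

A device in an alternating current system draws both active and reactive power, so its demand is a complex number. A generator limits the magnitude of the sum of the demands it serves. Yu and Chau [19] named the task of serving a most valuable set of devices the *complex-demand knapsack problem* (C-KP). They studied it in a multi-agent setting, where each demand is known only to its owner.

Their algorithm keeps one real number per demand, its projection onto the $\pi/4$ line, and passes these numbers to an algorithm for the ordinary knapsack problem (1-KP). It is truthful and has ratio $1/2-\epsilon$. Later approximation schemes work with both coordinates of every demand. In a multi-agent system, however, these coordinates must first be obtained from the agents. We ask how much of the discarded coordinate has to be recovered in order to do better than $1/2$.

The answer separates C-KP from the $m$-dimensional knapsack problem ($m$-KP). In terms of running time, C-KP and 2-KP look alike: both have a PTAS, and neither has an FPTAS unless P = NP. In terms of randomized communication, the ratio $1/2$ is a sharp threshold for C-KP, and $m$-KP has no such threshold.

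**Related Work.** The absence of an FPTAS for C-KP was shown by Woeginger [18] and in [19]. Chau, Elbassioni and Khonji [6] gave a PTAS for the first quadrant, a truthful PTAS for slightly narrower sectors, and hardness results for wider ones. They also studied algorithms that may slightly exceed the capacity. All these lower bounds concern running time and assume P ≠ NP. Communication lower bounds for allocation go back to Nisan and Segal [16], where the difficulty comes from rich valuations. Our agents each want a single demand and have a known value.

The closest lower bound is due to Hatami, Hosseini and Lovett [11]. They showed that comparing a point with a halfplane can require randomized communication linear in the bit length. Ghadiri et al. [8] used harmonic analysis on the sphere to prove a related bound for distributed optimization. See [10] for unit disk graphs and [9] for point–line incidence. In view of this work, an $\Omega(L)$ bound for two agents is to be expected. Our contribution is the trade-off for $n$ agents, with matching leading constants.

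Several of our tools have known sources.

- Fourier decay is a classical route to discrepancy bounds [2].
- Braverman and Weinstein [4] showed that discrepancy bounds information cost up to a constant factor. We need the exact constant and a linear dependence on the advantage, and we prove such a bound in Lemma 5.5. For communication, the corresponding constant appears in [14].
- Our direct-sum step follows [1, 3].
- Our protocols use the rounding idea of [7, 13], Nisan's comparison protocol [15], and the sampling argument of Kane, Lovett and Moran [12]. The query bound of [12] grows with the bit length of the coefficients, which we cannot afford. We avoid this by querying approximate values.

**Our Results.** In Section 3, we show that a rounded form of the Yu–Chau algorithm is monotone, has ratio $1/2$, never overloads, and needs $O(\log n)$ bits about each demand.

In Section 4, we give protocols with ratio close to 1. Apart from a polylogarithmic term, they use $L/2$ bits per agent under overload tolerance $2^{-L}$, and $2L/3$ bits per agent for $L$-bit integer data without tolerance. For $m$-KP with fixed $m$, only the polylogarithmic term remains. We do not bound the running time of these protocols, and they assume honest messages about demands.

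In Section 5, we prove the lower bound, which is our main result. It holds for unit values and for demands in any fixed sector around the $\pi/4$ line. Take tolerance $2^{-L}$, failure probability $1/L$ and even $n\le2^{L^{1/4}}$. Then a fixed expected ratio $\rho\in[1/2,1)$ costs
$$\left(\rho-\tfrac12\right)L\pm O(L^{11/12})$$
expected bits per agent. If ratio $1/2$ must be exceeded with probability $1-1/L$, the cost jumps to $L/2\pm O(L^{11/12})$, which already buys ratio $1-o(1)$. For integer data without tolerance, our bounds match within a factor of $4/3$.

Finally, a black-box reduction to linear knapsack problems with item-by-item sizes and constant ratio above $1/2$ needs $\Omega(\log C/\log\log C)$ constraints. This holds even for two items with integer data and capacity $C$.

## 2 Preliminaries

### 2.1 The Knapsack Problems

There are $n\ge2$ agents and a capacity $C>0$. Agent $k$ has a value $v_k>0$ and a demand $d_k=d_k^{\rm R}+\mathbf i d_k^{\rm I}$ with $d_k^{\rm R},d_k^{\rm I}\ge0$. As in [19], we assume $|d_k|\le C$. Write $v(S)=\sum_{k\in S}v_k$ and $d(S)=\sum_{k\in S}d_k$. The problem is
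$$\text{(C-KP)}\qquad \max v(S)\quad\text{subject to}\quad |d(S)|\le C,$$
and its optimal value is denoted by OPT.

In $m$-KP, demands are nonnegative vectors in $\mathbb R^m$, and each coordinate of $d(S)$ has its own capacity. Again each item fits on its own. We treat $m$ as a constant. An instance is *integral* if all capacities and all coordinates of demands are integers.

We also use the rotated coordinates
$$x(d)=\frac{d^{\rm R}-d^{\rm I}}{\sqrt2},\qquad y(d)=\frac{d^{\rm R}+d^{\rm I}}{\sqrt2}.$$
Here $y$ is the projection kept in [19] and $x$ is the discarded coordinate. The first quadrant is $|x|\le y$. Logarithms are to base 2.

### 2.2 Approximation Protocols

The values and capacities are public, and $d_k$ is known only to agent $k$. In a *protocol*, the agents write bits on a public board and have access to public random coins. The board and the coins determine who writes next, when the protocol ends, and which set $S$ is output. Each bit is a measurable function of the writer's demand, the board and the coins.

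The *cost* of a protocol is the expected number of bits written on a worst-case input, divided by $n$.

Given a tolerance $\eta\ge0$, a set $S$ is *admissible* if $|d(S)|\le(1+\eta)C$. The benchmark OPT always refers to capacity $C$. For $m$-KP, admissible means feasible.

**Definition 2.1.** A *$(\rho,\eta,\delta)$-protocol* is one whose output $S$ satisfies, on every input,
$$\Pr[S\text{ is not admissible}]\le\delta,\qquad \mathbb E\big[v(S)\,\mathbf 1\{S\text{ is admissible}\}\big]\ge\rho\cdot{\rm OPT}.$$

### 2.3 Incentive Compatibility

An allocation rule is *monotone* if a selected agent stays selected after raising its value or lowering coordinates of its demand. Suppose a monotone rule gives each selected agent exactly its reported demand, and gives the others nothing. Then charging critical values makes the rule truthful for single-minded agents with private values and demands [5]. Our lower bound assumes nothing about incentives, so it applies to truthful mechanisms in particular.

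## 3 Monotone Protocol with Ratio 1/2

### 3.1 Basic Idea

The analysis in [19] splits a feasible set into two parts that each fit in the projected knapsack. Such a split exists whenever the total size is at most $3/2$ times the capacity, while the geometry gives the smaller factor $\sqrt2$. The difference leaves room to round all sizes to small integers.

### 3.2 Approximation Protocol

Let $M=12n$. Protocol $\mathsf{Prot}^{\rm a}$ has two steps.

1. Each agent writes $\hat d_k=\min\{M,\lceil M(d_k^{\rm R}+d_k^{\rm I})/C\rceil\}$.
2. Output a most valuable set with $\sum_{k\in S}\hat d_k\le M$, breaking ties lexicographically.

Step 2 takes polynomial time by dynamic programming.

### 3.3 Analysis

**Theorem 3.1.** *$\mathsf{Prot}^{\rm a}$ is a deterministic $(\frac12,0,0)$-protocol of cost $O(\log n)$, and its allocation rule is monotone.*

*Proof.* If a selected item has $d_k^{\rm R}+d_k^{\rm I}>C$, then $\hat d_k=M$ and all other selected demands are zero. Otherwise $\sum_{k\in S}(d_k^{\rm R}+d_k^{\rm I})\le C$. In both cases $|d(S)|\le C$.

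An optimal set has total rounded size at most $\sqrt2M+n\le 3M/2$. If this total exceeds $M$, some subset has size in $[M/2,M]$. Indeed, take one item of size at least $M/2$ if there is one, and otherwise add items until $M/2$ is reached. This subset and its complement both fit, and one of them has value at least ${\rm OPT}/2$.

Suppose a selected agent $k$ raises its value or lowers its demand. The old output still fits and loses no value, while sets without $k$ are unaffected. Hence the new output contains $k$. ∎

## 4 Protocols with Ratio Close to 1

### 4.1 Basic Idea

An arc of length $C\sqrt\eta$ on the capacity circle stays within $O(\eta C)$ of a straight line. So once each agent has written about $\frac12\log(1/\eta)$ leading bits of $x(d_k)$, the feasibility of a given set reduces to a few linear tests. Different sets need different lines. We reduce the relevant sets to polynomially many candidates, and answer all their tests together with few further bits.

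### 4.2 Approximation Protocol

For an integer $t\ge0$, let $\langle t\rangle$ be $t$ rounded up to $\lceil\log 3n\rceil+1$ significant binary digits. Thus $t\le\langle t\rangle\le(1+\frac1{3n})t$. We apply this rounding to vectors coordinatewise. For integral demands, put $z(T)=\big\langle\sum_{k\in T}\langle d_k\rangle\big\rangle$. Then, in every coordinate,
$$d(T)\le z(T)\le(1+1/n)\,d(T).\tag{1}$$

Fix an integer $r\ge1$, and let $m=2$ for C-KP. Let $2^B$ bound the capacities, after the scaling in Step 1 below. A *candidate* is a pair $(H,z)$, where $H$ is a set of at most $mr$ agents and $z$ is a vector of rounded integers in $[0,2n2^B]$. Its *load* is $d(H)+z$.

Protocol $\mathsf{Prot}^{\rm b}$ is as follows.

1. If $\eta>0$, rescale so that $C=4n/\eta$, round both coordinates of each demand down to integers, and set $\zeta=C\sqrt\eta$. If $\eta=0$ and the instance is integral, set $\zeta=C^{1/3}/2$.
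2. Each agent writes $\langle d_k\rangle$.
3. Each agent writes $\lfloor n\,x(d_k)/\zeta\rfloor$. The $x$-coordinate of every load now lies in a public interval of length at most $\zeta$.
4. Accept or reject each candidate by applying the tests of Lemma 4.3 to its load. Answer all tests together using Lemma 4.4.
5. Output a most valuable set $H\cup T$ such that $H$ and $T$ are disjoint and $(H,z(T))$ is accepted. If there is none, output $\emptyset$.

For $m$-KP, skip Steps 1 and 3, and test each load against the $m$ capacities.

### 4.3 Analysis

**Theorem 4.1.** *Let $L\ge2$, $0<\delta\le1/2$ and $\Gamma=\log(nL/\delta)$. With probability at least $1-\delta$, $\mathsf{Prot}^{\rm b}$ outputs an admissible set of value at least $(1-m/r){\rm OPT}$. Its cost is at most*

*(a) $L/2+O(r^2\Gamma^3)$ for C-KP with $\eta=2^{-L}$;*

*(b) $2L/3+O(r^2\Gamma^3)$ for integral C-KP with $C\le2^L$ and $\eta=0$;*

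*(c) $O(r^2\Gamma^3)$ for integral $m$-KP with capacities at most $2^L$.*

We use three lemmas, which are proved after the theorem.

**Lemma 4.2.** *For integral demands, every set $S^*$ contains disjoint sets $H,T$ such that $|H|\le mr$, $d(H)+z(T)\le d(S^*)$ coordinatewise, and $v(H\cup T)\ge(1-m/r)v(S^*)$.*

**Lemma 4.3.** *Let $J$ be a closed interval of length at most $\zeta$. Consider the integer points $s$ of the first quadrant with $x(s)\in J$.*

*(i) Three halfplane tests suffice to accept all $s$ with $|s|\le C$ and reject all $s$ with $|s|>C+\zeta^2/(2C)$.*

*(ii) If $\zeta\le C^{1/3}/2$, seven halfplane tests decide whether $|s|\le C$.*

*The halfplanes depend only on $J$, $\zeta$ and $C$.*

**Lemma 4.4.** *Let each agent hold a point $d_k\in\{0,\dots,2^B\}^m$. Let $N\ge2$ public tests be given, each asking whether $d(H)$ lies in a given halfspace, for some set $H$ of at most $h$ agents. With probability at least $1-\delta$, all of them can be answered using*
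$$O\!\left(nh\,\log\frac N\delta\,\log^2\frac{nB\log N}{\delta}\right)$$
*bits in total.*

*Proof of Theorem 4.1.* Assume that all tests are answered correctly. An optimal set stays feasible after Step 1. By Lemma 4.2, some pair $H,T$ of the required value has a feasible load, and this load is accepted.

Conversely, by (1), the demand of the output is coordinatewise at most an accepted load. In cases (b) and (c), that load is feasible. In case (a), its magnitude is at most $(1+\eta/2)C$. Undoing the rounding of Step 1 adds at most $\sqrt2n\le\eta C/2$. So the output is admissible.

For the cost, we may assume $r\le n$, since a larger $r$ gives the same candidates. We have $B=O(L+\log n)$, and there are $O(n(B+\log n))$ rounded integers in the relevant range. So Step 2 takes $O(\Gamma)$ bits per agent, and the number $N$ of tests satisfies $\log N=O(r\Gamma)$. Step 4 therefore takes $O(nr^2\Gamma^3)$ bits in total.

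Step 3 takes $\log(nC/\zeta)+O(1)$ bits per agent. This is at most $L/2+\log n+O(1)$ in case (a), and at most $2L/3+\log n+O(1)$ in case (b). ∎

*Proof of Lemma 4.2.* If $|S^*|\le r$, take $H=S^*$ and $T=\emptyset$. Otherwise, let $H_c$ consist of the $r$ items of $S^*$ that are largest in coordinate $c$. Let $j_c$ be a least valuable item of $H_c$. Put
$$H=\Big(\bigcup_cH_c\Big)\setminus\{j_1,\dots,j_m\},\qquad T=S^*\setminus\bigcup_cH_c.$$
Each dropped item has value at most $v(S^*)/r$. In coordinate $c$, no item of $T$ exceeds $j_c$. By (1), the excess of $z(T)$ over $d(T)$ in that coordinate is therefore at most the demand of the dropped item $j_c$. ∎

*Proof of Lemma 4.3.* A feasible $s$ has $x(s)\in J'=J\cap[-C/\sqrt2,C/\sqrt2]$. If $J'$ is empty, reject.

Let $\gamma(x)=\sqrt{C^2-x^2}$, and let $\chi$ be its linear interpolant at the endpoints of $J'$. Since $-3/C\le\gamma''<0$ on $J'$, we have $\chi\le\gamma\le\chi+\beta$ there, where $\beta=\zeta^2/(2C)$. For (i), accept exactly when $x(s)\in J'$ and $y(s)\le\chi(x(s))+\beta$.

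For (ii), the parallelogram $\{x\in J',\ \chi(x)\le y\le\chi(x)+\beta\}$ has area at most $\zeta\beta\le1/16$. A nondegenerate lattice triangle has area at least $1/2$, so the integer points of the parallelogram are collinear. The convex hull of those lying in the disk is thus a segment, possibly a point or empty, and four halfplanes describe it. Now $s$ is feasible exactly when it lies on this segment, or satisfies both $x(s)\in J'$ and $y(s)\le\chi(x(s))$. ∎

*Proof of Lemma 4.4.* Let $D=mn+1$, and let $u\in\mathbb Z^D$ list all coordinates of all agents, followed by 1.

**Integer forms.** For a given test, we seek an affine function on $\{0,\dots,n2^B\}^m$ that is at most 0 inside the halfspace and at least 1 outside. This is a feasible system of linear inequalities in $m+1$ unknowns. By Cramer's rule, after clearing denominators it has an integer solution with $O(B+\log n)$ bits.

So each test is decided by the sign of an integer linear form $F(u)$. Moreover, $F(u)=\sum_it_i$ is a sum of at most $D$ integers, with $|t_i|<2^{B'}$ and $B'=O(B+\log n)$. One term is public. There are at most $h$ others, each known to an agent.

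**Estimating one form.** Following [15], we compute an interval that contains $F(u)$ and has length at most $|F(u)|/(2D)$. Let $Z_j=\sum_i\lfloor t_i/2^j\rfloor$ and $M=3D^2$. Then
$$2^jZ_j\le F(u)\le2^j(Z_j+D),\qquad|Z_j-2Z_{j+1}|\le D,\qquad|Z_{B'}|\le D.$$
If $|Z_0|\le M$, return the single point $Z_0$. Otherwise, binary search finds $j$ with $|Z_j|>M\ge|Z_{j+1}|$, so that $|Z_j|\le3M$. Return $[2^jZ_j,2^j(Z_j+D)]$. Its length is $2^jD$, while $|F(u)|\ge2^j(M-D)\ge2^{j+1}D^2$.

This procedure makes $O(\log B')$ calls to a subroutine that returns $Z_j$ if $|Z_j|\le3M$, and "large" otherwise. To implement a call, draw a fresh public prime from the first $P$ primes above $6M$. The agents involved write their summands modulo this prime. Return the integer of $[-3M,3M]$ with the resulting residue, if there is one.

An error requires the prime to divide a nonzero number $Z_j-t$ with $|t|\le3M$. This has probability $O(MB'/P)$. For now, assume that no call errs. The returned interval is then a function of $F$ and $u$ alone.

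**Inferring the other forms.** Say that a list of forms *implies* $F$ if $F(u')$ has the same sign ($-$, $0$ or $+$) for all $u'\in\mathbb R^D$ that put every listed form in its interval.

Among any $D+1$ forms, one is implied by the others. To see this, take a nontrivial dependency $\sum_ic_iF_i=0$, and choose $i$ with $c_i\ne0$ that maximizes $|c_iF_i(u)|$. If $u'$ respects the intervals of the other forms, then
$$|c_i|\,|F_i(u')-F_i(u)|\le\sum_{j\ne i}\frac{|c_jF_j(u)|}{2D}\le\frac{|c_iF_i(u)|}2.$$
So $F_i(u')$ has the sign of $F_i(u)$.

Consequently, in a list of $2D+1$ forms, at most $D$ are not implied by the rest. Sample $2D$ forms independently and uniformly from those whose sign is still unknown, and estimate them. By symmetry, as in [12], one more independent sample fails to be implied with probability at most $D/(2D+1)$.

Each such round therefore at least halves the expected number of unknown signs. After $\lceil\log(2N/\delta)\rceil$ rounds, all signs are known with probability at least $1-\delta/2$.

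There are $O(n\log(N/\delta)\log B')$ subroutine calls in total. A value of $P$ polynomial in $nB(\log N)/\delta$ makes the probability that any call errs at most $\delta/2$. Each call then takes $O(h\log(nB(\log N)/\delta))$ bits, which gives the stated bound. ∎

## 5 Lower Bound for C-KP

### 5.1 Basic Idea

The hardness proof in [19] confines sums of demands to a tangent of the capacity circle. We start from the same picture. All demands lie near the line $y=C/2$, in $n/2$ couples with opposite $x$-coordinates. The sum of two demands then lies near the tangent $y=C$, and only the two members of a couple can possibly fit together.

We perturb each couple so that its sum lies on an arc just outside or just inside the circle. Because the arcs are curved, the two cases are hard to tell apart. A protocol with ratio above $1/2$ must tell them apart for every couple with some advantage, and these costs add up.

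### 5.2 The Bound and Its Consequences

**Theorem 5.1.** *Let $n$ be even, $C$ a positive integer, $\eta\ge0$, $\rho\ge1/2$ and $0<\theta\le1$. Suppose that*
$$\Lambda=\log\frac1{\eta+1/C}-2\log\frac n\theta-20\ \ge\ 0.$$
*Then every $(\rho,\eta,\delta)$-protocol for C-KP writes, on some input, an expected total of at least*
$$\Big(\big(\rho-\tfrac12\big)n-\delta\Big)\Lambda-4n$$
*bits. This holds even if the protocol need only handle integral instances with unit values, ${\rm OPT}\le2$, and $|x(d_k)|\le\theta\,y(d_k)$ for all $k$.*

**Corollary 5.2.** *Fix $\rho\in[1/2,1)$. Let $L$ be a large integer, let $\delta=1/L$, and let $n\le2^{L^{1/4}}$ be even. The following hold up to an additive $O(L^{11/12})$.*

*(a) For $\eta=2^{-L}$, the least cost of a $(\rho,\eta,\delta)$-protocol is $(\rho-\frac12)L$.*

*(b) For $\eta=2^{-L}$, the least cost of finding an admissible set of value greater than ${\rm OPT}/2$, with probability at least $1-\delta$ on every input, is $L/2$.*

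*(c) For integral instances with $C=2^L$, the least cost of a $(\rho,0,\delta)$-protocol lies between $(\rho-\frac12)L$ and $\frac43(\rho-\frac12)L$.*

*Proof.* For the lower bounds, scale so that $C=2^L$ and take $\theta=1$. Then $\Lambda=L-O(\log n)$. For (b), note that such a protocol is a $(1-\delta,\eta,\delta)$-protocol on instances with unit values and ${\rm OPT}\le2$.

For the upper bounds, take $r=\lceil L^{1/12}\rceil$ in Theorem 4.1, so that $r^2\Gamma^3=O(L^{11/12})$. This proves (b). It also gives expected ratio at least $\rho'=(1-\delta)(1-2/r)$. For (a) and (c), run $\mathsf{Prot}^{\rm b}$ with probability
$$\frac{\rho-1/2}{\rho'-1/2}=2\rho-1+O(L^{-1/12}),$$
which is at most 1 for large $L$. Otherwise run $\mathsf{Prot}^{\rm a}$. ∎

The second consequence concerns the method of [19]. In a *linear call*, an algorithm chooses $m$ capacities and arbitrary nonnegative functions $\varphi_k^1,\dots,\varphi_k^m$ for each item $k$. Here $m$ need not be constant. The algorithm is then told which sets are feasible for the $m$-KP instance with sizes $\varphi_k^j(d_k)$. The C-KP algorithms of [19], run with an exact knapsack subroutine, need one linear call with one constraint.

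**Corollary 5.3.** *Fix $\epsilon>0$. Consider an adaptive, possibly randomized algorithm that sees the demands only through linear calls. Suppose that on integral two-item instances with capacity $C$, it always outputs a feasible set and has expected ratio at least $1/2+\epsilon$. Then, in the worst case, its calls contain $\Omega(\log C/\log\log C)$ constraints in total.*

*Proof.* Suppose it uses at most $q\le\log C$ constraints. For a constraint with capacity $c$, the two singletons take one bit each. The pair requires the comparison $\varphi_1(d_1)\le c-\varphi_2(d_2)$. Replacing both sides by their ranks among all possible values of either side turns this into a comparison of $O(\log C)$-bit integers.

Two $b$-bit integers can be compared with error $\alpha$ using $O(\log(b/\alpha))$ bits [15]. With $\alpha=\epsilon/(2q)$, we obtain a $(\frac12+\frac\epsilon2,0,\frac\epsilon2)$-protocol that writes $O(q\log\log C)$ bits. Theorem 5.1 requires at least $\frac\epsilon2(\log C-22)-8$ bits. ∎

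### 5.3 Analysis

*Proof of Theorem 5.1.* We work in the coordinates $(x,y)$, in units of $C$. Set
$$p=\frac n2,\qquad w=\frac{\theta}{30p},\qquad h=2\Big(\eta+\frac1C\Big),\qquad\sigma=\frac{48\sqrt h}{w}.$$
Then $2\log(1/\sigma)\ge\Lambda\ge0$. In particular, $\sigma\le1$ and $1/C\le h\le w^2\le1/900$.

**One couple.** Consider the boxes
$$Q=[-w,w]\times[-w^2,w^2],\qquad\Omega=[-2w,2w]\times[-3w^2,3w^2].$$
Draw $a\in Q$ and $\xi\in[-w,w]$ uniformly and independently, and put
$$s^\pm=\big(\xi,\ \sqrt{1-\xi^2}-1\pm h\big).$$
Let $\nu$ be the law of $(a,b)$ with $b=s^+-a$. Let $\mu$ be its law with $b=s^--a$. Both are distributions on $\Omega\times\Omega$, and their marginals have densities.

**The instance.** Take points $(a_j,b_j)$ for $j=1,\dots,p$, each drawn from $\nu$ or $\mu$. The first and second agents of couple $j$ receive the demands
$$(10wj,\tfrac12)+a_j\qquad\text{and}\qquad(-10wj,\tfrac12)+b_j,$$
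respectively. Each agent rounds its demand to the nearest point that is integral in the original coordinates and units. This moves a demand by at most $1/(\sqrt2C)$, and a sum of two demands by at most $\sqrt2/C$. All values are 1.

After rounding, each demand has $|x|\le13wp=13\theta/30$ and $|y-\frac12|\le4w^2<0.005$. So it is feasible on its own and satisfies $|x|\le\theta y$.

Before rounding, the sum of a couple has squared magnitude $1\pm2h\sqrt{1-\xi^2}+h^2$. Its magnitude is therefore at least $1+0.9h$ under $\nu$, and at most $1-0.9h$ under $\mu$. Since $0.9h>\eta+\sqrt2/C$, the rounded couple is inadmissible under $\nu$ and feasible under $\mu$.

For two agents from different couples, the unrounded sum has $|x|\ge6w$ and $y\ge1-6w^2$. Its squared magnitude is at least $1+24w^2\ge(1+h)^2$, so the rounded pair is inadmissible. In the first quadrant, supersets of inadmissible sets are inadmissible. Hence the only admissible sets with more than one agent are the couples drawn from $\mu$.

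**The required advantage.** Let $\mathcal P_0$ draw all couples independently from $\nu$. Let $\mathcal P_j$ be the same, except that couple $j$ is drawn from $\mu$. Let $E_j$ be the event that the output is couple $j$.

Under $\mathcal P_j$ we have ${\rm OPT}=2$, and every other admissible output has value at most 1. Thus $\mathcal P_j(E_j)\ge2\rho-1$. Under $\mathcal P_0$, the events $E_j$ are disjoint and each gives an inadmissible output. Therefore
$$\sum_{j=1}^p\big(\mathcal P_j(E_j)-\mathcal P_0(E_j)\big)\ge\big(\rho-\tfrac12\big)n-\delta.\tag{2}$$

We convert this advantage into information with two lemmas, proved below. Let $\lambda$ be the uniform probability measure on $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$.

**Lemma 5.4.** *For all bounded measurable $f,g:\Omega\to\mathbb R$,*
$$\big|\mathbb E_\nu f(a)g(b)-\mathbb E_\mu f(a)g(b)\big|\le\sigma\|f\|\,\|g\|.\tag{3}$$

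**Lemma 5.5.** *Let $\nu,\mu$ be any distributions that satisfy (3) with $0<\sigma\le1$, and suppose the marginals of $\nu$ have densities with respect to $\lambda$. Let $\Pi$ be a discrete random variable with $\Pr[\Pi=t\mid a,b]=f_t(a)g_t(b)$, where $f_t,g_t$ take values in $[0,1]$. Let $\Delta$ be the total variation distance between the laws of $\Pi$ under $\nu$ and under $\mu$. Then, under $\nu$,*
$$I(\Pi;a\mid b)+I(\Pi;b\mid a)\ge2\Delta\log(1/\sigma)-8.$$

**Adding up the couples.** Let $R$ be the coins and $\Pi$ the final content of the board. We may assume that $\Pi$ has finite expected length. Write $\mathbf a=(a_j)_j$ and $\mathbf b=(b_j)_j$. All information quantities below are taken under $\mathcal P_0$.

Fix $j$ and condition on $W_j=(R,a_{<j},b_{>j})$. The remaining inputs $a_{>j}$, $b_{<j}$ and $(a_j,b_j)$ are then mutually independent. Given $R$, the event $\Pi=t$ is the conjunction of a condition on $\mathbf a$ and a condition on $\mathbf b$. So $\Pr[\Pi=t\mid a_j,b_j,W_j]$ has the product form required in Lemma 5.5.

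Both this conditional probability and the law of $W_j$ are the same under $\mathcal P_0$ and $\mathcal P_j$. Also, $E_j$ is determined by $R$ and $\Pi$. Applying Lemma 5.5 and averaging over $W_j$ gives
$$I(\Pi;a_j\mid b_j,W_j)+I(\Pi;b_j\mid a_j,W_j)\ge\big(\mathcal P_j(E_j)-\mathcal P_0(E_j)\big)\Lambda-8.\tag{4}$$

Given $(b_j,W_j)$, the variable $a_j$ is independent of $b_{<j}$. Conditioning on $b_{<j}$ as well therefore cannot decrease the first term. By the chain rule,
$$\sum_jI(\Pi;a_j\mid b_j,W_j)\le\sum_jI(\Pi;a_j\mid a_{<j},\mathbf b,R)=I(\Pi;\mathbf a\mid\mathbf b,R)\le H(\Pi\mid\mathbf b,R).$$

Given $\mathbf b$ and $R$, the bits written by the first agents of the couples form a prefix-free encoding of $\Pi$. So the last entropy is at most the expected number of those bits. Symmetrically, the second terms in (4) sum to at most the expected number of bits written by the second agents.

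Summing (4) over $j$ and using (2) gives the claimed bound on average over $\mathcal P_0$, and hence on some input. ∎

It remains to prove the two lemmas.

*Proof of Lemma 5.4.* Let $\kappa$ be the law of $s^+$ minus the law of $s^-$. Its Fourier transform satisfies
$$|\hat\kappa(\alpha,\beta)|=2|\sin\beta h|\cdot\frac1{2w}\left|\int_{-w}^we^{\mathbf i(\alpha\xi+\beta\sqrt{1-\xi^2})}\,d\xi\right|.$$

We use van der Corput's lemma [17, Chapter VIII, Proposition 2]: if $\phi$ is real and smooth with $|\phi''|\ge c>0$ on an interval, then $|\int e^{\mathbf i\phi}|\le8/\sqrt c$ over that interval. For $\beta\ne0$ we can take $c=|\beta|$. Since $|\sin\beta h|\le\sqrt{|\beta|h}$, we obtain $|\hat\kappa|\le8\sqrt h/w$. For $\beta=0$ the transform vanishes.

Extend $g$ by zero outside $\Omega$. The difference in (3) equals
$$\frac1{|Q|}\int_Qf(a)\int g(s-a)\,d\kappa(s)\,da.$$
By Cauchy–Schwarz and Plancherel's theorem, its absolute value is at most $\frac{|\Omega|}{|Q|}\sup|\hat\kappa|\,\|f\|\,\|g\|$. Finally, $|\Omega|/|Q|=6$. ∎

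*Proof of Lemma 5.5.* Let $\pi_1,\pi_2$ be the marginal densities of $\nu$. With all conditional probabilities taken under $\nu$, define
$$Z(t,a,b)=\frac{\Pr[t\mid a,b]}{\Pr[t\mid b]}\cdot\frac{\Pr[t\mid a,b]}{\Pr[t\mid a]}\cdot\frac1{\pi_1(a)}\cdot\frac1{\pi_2(b)},$$
and write $Z=Z(\Pi,a,b)$. We first show that, for every $\tau>0$,
$$\Delta\le\Pr\nolimits_\nu[Z>\tau]+2\sigma\sqrt\tau.\tag{5}$$

Fix $t$, and let $\nu(t)$ and $\mu(t)$ be its probabilities in the two cases. Put
$$f=f_t,\qquad g=g_t,\qquad G(a)=\mathbb E_\nu[g(b)\mid a],\qquad F(b)=\mathbb E_\nu[f(a)\mid b].$$
Then $\Pr[t\mid a]=fG$ and $\Pr[t\mid b]=gF$, so
$$\int fG\pi_1\,d\lambda=\int gF\pi_2\,d\lambda=\nu(t).$$

Let $A=\{fG\pi_1>0\}$ and $B=\{gF\pi_2>0\}$. Under $\nu$, the event $\Pi=t$ almost surely implies $(a,b)\in A\times B$. On this set $Z$ factors as
$$Z(t,a,b)=U(a)V(b),\qquad U=\frac f{G\pi_1},\quad V=\frac g{F\pi_2}.$$

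For $i\in\mathbb Z$, let
$$A_i=\{a\in A:2^{i-1}<U(a)\le2^i\},\qquad B_i=\{b\in B:V(b)\le2^{1-i}\tau\}.$$
The rectangles $A_i\times B_i$ are disjoint, and they cover the part of $A\times B$ where $UV\le\tau$. Using $f^2=U\cdot fG\pi_1$ on $A$ and $g^2=V\cdot gF\pi_2$ on $B$, we get
$$\sum_i2^{-i}\|f\mathbf 1_{A_i}\|^2\le\nu(t)$$
and
$$\sum_i2^i\|g\mathbf 1_{B_i}\|^2=\int_BgF\pi_2\cdot V\sum_{i:\,2^i\le2\tau/V}2^i\;d\lambda\le4\tau\,\nu(t).$$

By Cauchy–Schwarz, $\sum_i\|f\mathbf 1_{A_i}\|\,\|g\mathbf 1_{B_i}\|\le2\sqrt\tau\,\nu(t)$. Applying (3) on each rectangle gives
$$\mu(t)\ge\sum_i\mathbb E_\mu\big[(f\mathbf 1_{A_i})(a)\,(g\mathbf 1_{B_i})(b)\big]\ge\Pr\nolimits_\nu[\Pi=t,\ Z\le\tau]-2\sigma\sqrt\tau\,\nu(t).$$
Thus $\nu(t)-\mu(t)\le\Pr_\nu[\Pi=t,\ Z>\tau]+2\sigma\sqrt\tau\,\nu(t)$. Summing over all $t$ with $\nu(t)>\mu(t)$ proves (5).

Now put $\tau=2^\ell$ and integrate (5) over $0\le\ell\le2\log(1/\sigma)$. This yields
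$$2\Delta\log(1/\sigma)\le\mathbb E_\nu(\log Z)_++\frac4{\ln2}.$$

We bound $(\log Z)_+$ by the sum of the positive parts of the logarithms of its four factors, and use $q\log(1/q)\le0.531$ for $q>0$.

The logarithm of the first factor has expectation $I(\Pi;a\mid b)$. Given $a,b$, its negative part has expectation
$$\sum_t\Pr[t\mid b]\;q_t\,(\log(1/q_t))_+\le0.531,\qquad\text{where } q_t=\frac{\Pr[t\mid a,b]}{\Pr[t\mid b]}.$$
So its positive part has expectation at most $I(\Pi;a\mid b)+0.531$. Likewise, the second factor contributes at most $I(\Pi;b\mid a)+0.531$.

The third factor contributes $\int\pi_1(\log(1/\pi_1))_+\,d\lambda\le0.531$, and the same bound holds for the fourth. Since $4\cdot0.531+4/\ln2<8$, the lemma follows. ∎

## 6 Conclusions and Future Work

The ratio $1/2$ of Yu and Chau marks a boundary for C-KP. It can be reached truthfully with $O(\log n)$ bits about each demand, whatever the precision of the capacity constraint. In the setting of Corollary 5.2, each further gain of $\epsilon$ in the expected ratio costs $(\epsilon\pm o(1))L$ bits per agent. The lower bounds also apply to the generalized problem GC-KP of [19], which contains C-KP.

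Two questions remain open. First, for integral instances without tolerance and ratios near 1, our bounds per agent are about $\frac12\log C$ and $\frac23\log C$, and we do not know the right constant. Second, we do not know whether the cost of $\mathsf{Prot}^{\rm b}$ can be attained when agents may send false messages about their demands.
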